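# Tail Classes under Lipschitz Flows: A Short Proof of a Corrected Closure Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liang, Hodgkinson and Mahoney states that Lipschitz flows preserve two kinds of tail bound: the exponential type $\mathcal O(e^{-\alpha r^p})$, where $\alpha$ may change, and the logarithmic type $\mathcal O(e^{-\alpha(\log r)^p})$, where $\alpha$ is fixed. Their argument uses concentration of measure. We prove the exponential case for all $p>0$, and the logarithmic case for $0<p\le1$, from a single inclusion of events. The proof needs only that the map grows at most linearly. The remaining case is false: for $p>1$, the flow $x\mapsto 2x$ does not preserve the logarithmic class. In that range we show that maps of linear growth lose an arbitrarily small amount in $\alpha$, and we characterize the maps that lose nothing.

## 1 Introduction

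A normalizing flow represents a distribution as the law of $f(X)$, where $X$ is drawn from a simple base distribution and $f$ is a learned invertible map. When the target has fat tails, it matters whether training $f$ can make the tails of $f(X)$ heavier than those of $X$.

Liang, Hodgkinson and Mahoney address this question with a closure theorem for tail classes under Lipschitz maps ([7, Theorem 1], published as [8, Theorem 3.2]). Their proof introduces the concentration function of $X$, identifies it with a deviation probability about a median, applies an inequality from Ledoux [6], and then removes the median of $f(X)$.

In this work we replace these four steps by one observation: if $f$ grows at most linearly, a large output requires a proportionally large input. Wiese, Knobloch and Korn [10] used linear growth earlier to bound the tails of generative networks. We use their idea in a form that leaves only a change of scale. For Borel maps of linear growth, which include all Lipschitz maps, the outcome is as follows. The classes are defined in Section 2.

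| Class | Claimed in [7, 8] | Proved here |
|---|---|---|
| $\overline{\mathcal E^p}$, $p>0$ | closed | closed (Theorem 1) |
| $\overline{\mathcal L^p_\alpha}$, $0<p\le 1$ | closed | closed (Theorem 1) |
| $\overline{\mathcal L^p_\alpha}$, $p>1$ | closed | **not closed** (Proposition 4), but mapped into $\overline{\mathcal L^p_\beta}$ for all $0<\beta<\alpha$ (Theorem 1) |

Because of the last row, the theorem cannot be proved as printed. We prove it for every class for which it is true. These include the sub-Gaussian and power-law classes on which the applications in [7, 8] rest.

## 2 Background: tail classes and the closure claim

Throughout, $X$ is a random vector in $\mathbb R^d$ with $d\ge1$, and $|\cdot|$ is the Euclidean norm. Tail asymptotics are taken as $r\to\infty$.

**Definition 2.1** (Tail classes [7, Definition 3.1])**.** For $p,\alpha>0$, write

- $X\in\overline{\mathcal E^p_\alpha}$ if $\mathbb P(|X|\ge r)=\mathcal O(e^{-\alpha r^p})$;
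- $X\in\overline{\mathcal L^p_\alpha}$ if $\mathbb P(|X|\ge r)=\mathcal O(e^{-\alpha(\log r)^p})$.

The classes $\mathcal E^p_\alpha$ and $\mathcal L^p_\alpha$ require $\Theta$ in place of $\mathcal O$. Set $\overline{\mathcal E^p}=\bigcup_{\alpha>0}\overline{\mathcal E^p_\alpha}$ and $\overline{\mathcal L^p}=\bigcup_{\alpha>0}\overline{\mathcal L^p_\alpha}$. A class is *closed under $f$* if it contains $f(X)$ whenever it contains $X$.

The claim of [7] is that $\overline{\mathcal E^p}$ and $\overline{\mathcal L^p_\alpha}$ are closed, for all $p,\alpha>0$, under every invertible Lipschitz flow from a list of standard architectures [7, Table 1]. The preprint omits the bar on $\mathcal E^p$ in the statement, although it defines only the barred class. The published version [8] has the bar, and also assumes that $f^{-1}$ is Lipschitz.

## 3 Tail behavior of flows with linear growth

### 3.1 Closure by rescaling

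**Assumption 1** (Linear growth)**.** The map $f$ is Borel, and there is $K\ge1$ such that $|f(x)|\le K\max(1,|x|)$ for all $x$.

Every $L$-Lipschitz map satisfies this with $K=1+L+|f(0)|$, because $|f(x)|\le|f(0)|+L|x|$. Assumption 1 therefore covers every Lipschitz flow, whatever its architecture.

**Theorem 1** (Closure of tail classes)**.** *Let $f$ satisfy Assumption 1, and let $p,\alpha>0$.*

*(a) The class $\overline{\mathcal E^p}$ is closed under $f$.*

*(b) If $p\le1$, the class $\overline{\mathcal L^p_\alpha}$ is closed under $f$.*

*(c) For every $p$, the map $f$ sends $\overline{\mathcal L^p_\alpha}$ into $\overline{\mathcal L^p_\beta}$ for all $0<\beta<\alpha$. In particular, $\overline{\mathcal L^p}$ is closed under $f$.*

*Proof.* For $r>K$, the inequality $|f(X)|\ge r$ forces $|X|\ge r/K$. Hence

$$\mathbb P(|f(X)|\ge r)\le\mathbb P(|X|\ge r/K).\tag{1}$$

In (a), the right side is $\mathcal O(e^{-\gamma K^{-p}r^p})$ when $X\in\overline{\mathcal E^p_\gamma}$, as required. In (b) and (c), it is $\mathcal O(e^{-\alpha(\log(r/K))^p})$. Part (b) follows because $t\mapsto t^p$ is subadditive on $[0,\infty)$ for $p\le1$, so that $(\log(r/K))^p\ge(\log r)^p-(\log K)^p$. Part (c) follows because $\log(r/K)/\log r\to1$. □

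This is the whole proof. The same inclusion also gives versions of the two results that follow the theorem in [7].

**Corollary 2** (Two-sided tails)**.** *Let $f$ be a bijection such that $f$ and $f^{-1}$ both satisfy Assumption 1, for example a bi-Lipschitz bijection. Then $\mathcal L^p_\alpha$ is closed under $f$ for $0<p\le1$ and $\alpha>0$.*

*Proof.* Let $X\in\mathcal L^p_\alpha$, and take one $K$ that works for both maps. The upper bound is Theorem 1(b). For the lower bound, apply (1) to the map $f^{-1}$ and the vector $f(X)$ at level $Kr$. This gives $\mathbb P(|f(X)|\ge r)\ge\mathbb P(|X|\ge Kr)$ for $r>1$. Now use $(\log(Kr))^p\le(\log r)^p+(\log K)^p$. □

**Corollary 3** (Polynomial maps)**.** *If $f$ is a polynomial map of degree $k\ge1$ and $X\in\overline{\mathcal E^p}$, then $f(X)\in\overline{\mathcal E^{p/k}}$. In particular, $f(X)$ belongs to no $\mathcal L^q_\beta$.*

*Proof.* For some $K\ge1$ we have $|f(x)|\le K\max(1,|x|)^k$. So (1) holds with $(r/K)^{1/k}$ in place of $r/K$, which gives the first claim. The second follows from $r^{p/k}/(\log r)^q\to\infty$. □

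### 3.2 Failure of closure for logarithmic tails with $p>1$

The restriction in Theorem 1(b) is necessary, even for linear flows.

**Proposition 4** (Dilations)**.** *Let $p>1$, $\alpha>0$ and $c>1$. In every dimension, $\mathcal L^p_\alpha$ is nonempty, and $cX\notin\overline{\mathcal L^p_\alpha}$ for every $X\in\mathcal L^p_\alpha$.*

*Proof.* Let $E$ be standard exponential, and let $U$ be independent of $E$ and uniform on the unit sphere. Then $X=\exp((E/\alpha)^{1/p})\,U$ has $\mathbb P(|X|\ge r)=e^{-\alpha(\log r)^p}$ for $r\ge1$, so the class is nonempty.

Now take any $X\in\mathcal L^p_\alpha$ and put $r=ce^t$. As $t\to\infty$,

$$e^{\alpha(\log r)^p}\,\mathbb P(|cX|\ge r)=\Theta\!\left(e^{\alpha[(t+\log c)^p-t^p]}\right).$$

By convexity, $(t+\log c)^p-t^p\ge p\,t^{p-1}\log c\to\infty$. So the left side is unbounded. □

The map $x\mapsto cx$ is smooth and bi-Lipschitz. It occurs in [7, Table 1] as the layer $z_je^{\lambda_j}+\mu_j$ with $\lambda_j=\log c$ and $\mu_j=0$. Proposition 4 therefore refutes the logarithmic case $p>1$ of [7, Theorem 1 and Corollary 2] and of [8, Theorem 3.2 and Corollary 3.3]. The error in [7] is the replacement of $(\log r-\log L)^p$ by $(\log r)^p+(-\log L)^p$.

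We can say exactly which maps do preserve the class. Write $\log^+r=\log\max(1,r)$.

**Theorem 5** (Maps that preserve logarithmic tails)**.** *Let $p,\alpha>0$ and let $f$ be Borel. Then $\overline{\mathcal L^p_\alpha}$ is closed under $f$ if and only if*

$$\sup_x\left[(\log^+|f(x)|)^p-(\log^+|x|)^p\right]<\infty.\tag{2}$$

*Proof.* Put $h(x)=\alpha(\log^+|x|)^p$. The substitution $t=\alpha(\log r)^p$ shows that $X\in\overline{\mathcal L^p_\alpha}$ if and only if $\mathbb P(h(X)\ge t)=\mathcal O(e^{-t})$ as $t\to\infty$.

If (2) holds, then $h\circ f\le h+C$ for some $C$. For $X\in\overline{\mathcal L^p_\alpha}$ this gives

$$\mathbb P(h(f(X))\ge t)\le\mathbb P(h(X)\ge t-C)=\mathcal O(e^{-t}).$$

If (2) fails, choose points $x_n$, $n\ge1$, with $t_n:=h(f(x_n))\ge h(x_n)+2n$. Let $X$ have law $a\sum_n e^{-n-h(x_n)}\delta_{x_n}$, where $a>0$ is the normalizing constant. Then $\mathbb E\,e^{h(X)}=a\sum_ne^{-n}<\infty$, so $X\in\overline{\mathcal L^p_\alpha}$ by Markov's inequality. However, $t_n\to\infty$ and

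$$e^{t_n}\,\mathbb P(h(f(X))\ge t_n)\ge a\,e^{t_n-n-h(x_n)}\ge a\,e^n.$$

Hence $f(X)\notin\overline{\mathcal L^p_\alpha}$. □

For example, (2) holds for every $p$ if $|f(x)|\le|x|+b$ for a constant $b\ge0$. Indeed, $(\log^+(r+b))^p-(\log^+r)^p$ is continuous on $[0,\infty)$, and it tends to $0$ by the mean value theorem.

### 3.3 Standard flow layers

Bounded scales and Lipschitz shifts are offered in [7, Table 1] as sufficient conditions for a layer to be Lipschitz. They are not always sufficient: the coupling layer $(z_1,z_2)\mapsto(z_1,e^{\tanh z_1}z_2)$ has an unbounded derivative in $z_1$ (see also [2]). Theorem 1 still applies to such layers, as Table 1 shows.

| Layer | Form | Bound | Sufficient for Assumption 1 |
|---|---|---|---|
| NICE, MAF, IAF, Real-NVP, Glow | $f_j=a_jz_j+b_j$ | $\lvert f_j\rvert\le\lvert a_j\rvert\lvert z_j\rvert+\lvert b_j\rvert$ | $a_j$ bounded, $b_j$ of linear growth |
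| NAF | $f_j=\sigma^{-1}\big(\sum_kw_{jk}\,\sigma(a_{jk}z_j+b_{jk})\big)$ | $\lvert f_j\rvert\le\max_k\lvert a_{jk}z_j+b_{jk}\rvert$ | $a_{jk}$ bounded, $b_{jk}$ of linear growth |
| NSF | spline on $[-B,B]$, identity outside | $\lvert f_j\rvert\le\max(B,\lvert z_j\rvert)$ | always |
| Residual | $f=z+g(z)$, $g$ a contraction | $\lvert f\rvert\le2\lvert z\rvert+\lvert g(0)\rvert$ | always |

Table 1: Growth bounds for the architectures of [7]. Coefficients are Borel functions of $z_{<j}$. In the NAF row, $\sigma$ is the logistic function and $(w_{jk})_k$ is a finite probability vector. The bound there holds because $\sigma$ is increasing and an average lies between its extreme terms.

For MAF and NAF, our conditions include growth restrictions that [7, Table 1] does not list. Some such restriction is needed when the layer is not assumed Lipschitz, since a shift $b_2=z_1^2$ takes a standard Gaussian out of $\overline{\mathcal E^2}$.

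Assumption 1 is preserved under composition, with the constants $K$ multiplying. Theorem 1 thus covers any finite stack of layers that meet the conditions of Table 1.

### 3.4 Limitations

- The results concern the tail of $|X|$. They do not address the direction-dependent tail parameters studied later in [7].
- The bounds are asymptotic, and their constants may depend on the dimension.
- Changes of support such as $x\mapsto e^x$ violate Assumption 1, as they violate the Lipschitz hypothesis.

## 4 Related Work

**Growth bounds for generative networks.** The closest argument is that of Wiese, Knobloch and Korn [10, Theorem 1], and the idea behind (1) is theirs. They bound a Lipschitz network by $L\|z\|_1+|f_i(0)|$ and apply a union bound over i.i.d. noise coordinates. This compares each output tail with that of an affine function of one coordinate. They do not consider the classes of Definition 2.1. Inequality (1) is a modest simplification of their bound: working with the norm removes the union bound and the i.i.d. hypothesis, and absorbing $f(0)$ into $K$ removes the shift.

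**Tails of normalizing flows.** Jaini et al. [5, Theorems 2–4] show that light tails stay light under Lipschitz maps, and under affine triangular layers with bounded scales and Lipschitz shifts. The finer classes used here come from [7, 8], as do the original forms of Theorem 1(a, b) and Corollaries 2 and 3. Drissi [3] treats regularly varying bases under asymptotically linear flows, and notes that spline layers leave tails unchanged. Tam and Dunson [9] use concentration inequalities for Gaussian and log-concave bases, which give non-asymptotic information beyond our results.

**Heavy tails and superposition operators.** Proposition 4 is an instance of the classical fact that lognormal-type tails are not dominatedly varying; see [4] for background. Theorem 5 is an analogue of the growth criteria for superposition operators between Lebesgue and Orlicz spaces [1]. Its necessity proof borrows the standard device of placing mass where the growth bound fails. We are not aware of an earlier correction of the case $p>1$ in [7, 8].

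## 5 Discussion

By (1), an upper tail class that is closed under dilations is closed under all maps of linear growth. Dilations are themselves Lipschitz flows, so testing them decides the closure question in both directions. A dilation multiplies $r^p$ by a constant, which is why $\overline{\mathcal E^p}$ is closed. It shifts $\log r$ by a constant, and this changes $(\log r)^p$ by a bounded amount exactly when $p\le1$.
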